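# A short proof of the exact robust satisficing reformulation for single machine scheduling with release time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust machine scheduling; Release time; Robust satisficing; Exact reformulation

**Abstract.** This paper revisits the robust satisficing model of Zhang and Chen (2024) for the total completion time of $n$ jobs on one machine. Times are nonnegative, the uncertain times range over a box that contains the samples, and deviations are measured in the 1-norm. Their main theorem states that, with deterministic release times, the model is equivalent to an explicit mixed-integer linear program. I give a short, self-contained proof for the same program. Cutting the schedule at the first job that does not wait yields a recursion for the worst-case cost, and the central constraints of the program are this recursion written as inequalities. The proof uses no duality theorem, extreme point characterization or total unimodularity. It also shows that the large constant in the program can be taken to be $n$. The same argument gives an exact program of polynomial size when release times are random, a case for which Zhang and Chen obtained an approximation.

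## 1. Introduction

A job sequence must often be fixed when only a few observations of the processing times are available. Release times complicate this decision, because an overrun delays the following jobs only until the machine next falls idle. The total completion time is therefore a nonlinear function that couples the processing times of different jobs.

Robust satisficing (Long et al., 2023) handles scarce data by fixing a cost target. It requires the expected excess over the target to be at most a multiple of the distance from the empirical distribution, and it minimizes this multiple. Zhang and Chen (2024) applied the criterion to single machine scheduling. Their main result, Theorem 1, converts the model with deterministic release times into an equivalent mixed-integer linear program (MILP).

In this paper, that theorem is proved directly from the definition of a schedule. The closest earlier derivations are those of Mak et al. (2015) and Jiang et al. (2019) for appointment scheduling, and the present proof differs from them in two ways. First, they obtain blocks of consecutive jobs from the extreme points of a dual polytope, whereas here a single block is read off the schedule. Second, they reach the final constraints by dualizing an integral relaxation of a partitioning problem, whereas here an optimal solution of those constraints is written down.

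The contributions are as follows.

- Theorem 1 of Zhang and Chen (2024) is proved at full strength by an elementary argument that invokes no external result.
- Their unspecified "sufficiently large" constant is replaced by any $B\ge n$.
- The argument is extended to their model with random release times, giving an exact MILP.

Section 2 reviews related work. Section 3 treats deterministic release times, and Section 4 treats random ones. Section 5 compares the proof with the earlier approach, and Section 6 concludes. The Appendix contains the proofs, and A.1–A.3 form the whole proof of the main theorem.

**Notations.** Vectors and matrices are bold, and tildes mark uncertain quantities. Write $\mathcal N=\{1,\dots,n\}$, $\mathcal M=\{1,\dots,M\}$ and $j\wedge n=\min\{j,n\}$. Empty sums are zero.

## 2. Literature review

### 2.1. Distributionally robust optimization and robust satisficing

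When distributions are compared with the empirical one through a transport cost, worst-case expectations reduce to one penalized maximization per sample. See Mohajerin Esfahani and Kuhn (2018) for Wasserstein balls and Long et al. (2023) for robust satisficing. This reduction and the linearization of McCormick (1976) are the two routine steps of the proof. Both are verified in Appendix A.3.

### 2.2. Exact reformulations with uncertain processing time

The substantial step is to express the penalized maximum through polynomially many linear inequalities. Mak et al. (2015) developed a method for this under marginal moment information, using an extreme point structure that goes back to Zangwill (1966, 1969). Jiang et al. (2019, Proposition 2 and Theorem 4) obtained the counterpart for Wasserstein balls. Zhang and Chen (2024) also start from the dual of the second-stage problem, and they arrive at constraints of the same form.

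The ideas used here have their own precedents. The start time recursion is that of Lindley (1952), and splitting a horizon at a regeneration point is the idea of Wagner and Whitin (1958). Schulz and Udwani (2026, Section 3.1) note, citing earlier work, that the adversary's problem in appointment scheduling with box uncertainty is a longest path problem. Jiang et al. (2019) also use longest paths, for their model with no-shows. The contribution of this paper is to show that these elementary ideas alone produce the exact program of Zhang and Chen.

### 2.3. Scheduling with uncertain release time

Umang et al. (2014) proposed heuristics for worst-case total flow time with uncertain release and processing times. Zhang and Chen (2024, Section 4.2) observed that their technique breaks down for random release times, because neighboring inter-release times share a variable. They used a linear decision rule to approximate that model.

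## 3. Scheduling with deterministic release time

Section 3.1 recalls the model, and Section 3.2 develops its reformulation.

### 3.1. Model formulation

Job $q\in\mathcal N$ has release time $r_q\ge0$ and a processing time in $[\underline p_q,\bar p_q]\subset[0,\infty)$. Let $\mathcal D^p$ be the product of these intervals, and let $\hat{\boldsymbol p}_1,\dots,\hat{\boldsymbol p}_M\in\mathcal D^p$ be the samples.

The set $\mathcal X$ consists of the $n\times n$ permutation matrices, where $x_{iq}=1$ places job $q$ in position $i$. For a vector $\boldsymbol z$ indexed by jobs, put $z_{[i]}=\sum_q x_{iq}z_q$ and $z_{[0]}=0$. With $t_0=0$, the total completion time is

$$
Q(\boldsymbol X,\boldsymbol p,\boldsymbol r)=\min_{\boldsymbol t}\Big\{\sum_{i=1}^n(t_i+p_{[i]}) :\ t_i\ge r_{[i]},\ \ t_i\ge t_{i-1}+p_{[i-1]},\ \ \forall i\in\mathcal N\Big\}. \tag{1}
$$

Let $\mathcal F_p$ be the set of distributions of $(\tilde{\boldsymbol p},\hat{\boldsymbol p})$ on $\mathcal D^p\times\mathcal D^p$ under which $\hat{\boldsymbol p}$ has the empirical distribution of the samples. For a target $\tau$, the model is

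$$
\text{(RSD)}\quad\min_{\boldsymbol X\in\mathcal X,\ \kappa\ge0}\kappa\quad\text{s.t.}\quad
\mathbb E_{\mathbb Q}[Q(\boldsymbol X,\tilde{\boldsymbol p},\boldsymbol r)]-\tau\le\kappa\,\mathbb E_{\mathbb Q}\|\tilde{\boldsymbol p}-\hat{\boldsymbol p}\|_1,\quad\forall\mathbb Q\in\mathcal F_p. \tag{2}
$$

### 3.2. Exact reformulation of model (RSD)

Whenever $\boldsymbol X$ is fixed, number the jobs by position, so that the brackets can be dropped. Add a job $0$ with $r_0=p_0=0$.

For $1\le k\le n+1$, suppose that only jobs $k-1,\dots,n$ are present. Their earliest start times are

$$
t_{k-1}=r_{k-1},\qquad t_i=\max\{r_i,\ t_{i-1}+p_{i-1}\}\quad(k\le i\le n). \tag{3}
$$

Let $W_k(\boldsymbol p)=\sum_{i=k}^n(t_i-r_i)$ be their total waiting time. It is continuous and depends only on $p_{k-1},\dots,p_{n-1}$. Note that $W_{n+1}=0$, and set $W_{n+2}=0$. For $k=1$, schedule (3) is feasible in (1), and by induction no feasible schedule starts any job earlier. Hence

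$$
Q(\boldsymbol X,\boldsymbol p,\boldsymbol r)=W_1(\boldsymbol p)+\sum_{i=1}^n(r_i+p_i). \tag{4}
$$

Put $s_{[i]}=r_{[i]}-r_{[i-1]}$ and $\pi_{ij}=j-i$. Cutting schedule (3) at the first job $j\ge k$ that does not wait gives the following identity.

**Lemma 1.** *For fixed $\boldsymbol X\in\mathcal X$, every $\boldsymbol p\in\mathcal D^p$ and every $k\in\mathcal N$,*

$$
W_k(\boldsymbol p)=\max_{k\le j\le n+1}\Big\{\sum_{i=k}^{j\wedge n}\pi_{ij}(p_{i-1}-s_i)+W_{j+1}(\boldsymbol p)\Big\}. \tag{5}
$$

For each $j$, no processing time occurs in two of the terms inside the braces. This is what makes it easy to compute the penalized worst case

$$
\Phi_m(\boldsymbol X,\kappa)=\max_{\boldsymbol p\in\mathcal D^p}\big\{Q(\boldsymbol X,\boldsymbol p,\boldsymbol r)-\kappa\|\boldsymbol p-\hat{\boldsymbol p}_m\|_1\big\}.
$$

In the program of Zhang and Chen, index $i\ge2$ carries the processing time in position $i-1$. Index $1$ carries the one in position $n$, which delays no job. Accordingly, define

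$$
\sigma(1)=n,\quad c_{1j}=1,\qquad\text{and}\qquad\sigma(i)=i-1,\quad c_{ij}=\pi_{ij}+1\quad(i\ge2).
$$

Their constraints for sample $m$ are

$$
\sum_{i=k}^{j\wedge n}\lambda_i^m\ge\sum_{i=k}^{j\wedge n}v_{ij}^m,\qquad\forall k\in\mathcal N,\ k\le j\le n+1, \tag{6}
$$

and, for all $i\in\mathcal N$ and $i\le j\le n+1$,

$$
v_{ij}^m\ge c_{ij}\,\hat p_{m,[\sigma(i)]}-\pi_{ij}s_{[i]}, \tag{7}
$$

$$
v_{ij}^m\ge c_{ij}\,\bar p_{[\sigma(i)]}-\sum_{q=1}^n y_{\sigma(i),q}(\bar p_q-\hat p_{mq})-\pi_{ij}s_{[i]}. \tag{8}
$$

**Proposition 1.** *Fix $\boldsymbol X\in\mathcal X$, $\kappa\ge0$ and $m\in\mathcal M$, and let $y_{iq}=\kappa x_{iq}$. The minimum of $\sum_i\lambda_i^m$ subject to (6)–(8) is attained and equals $\Phi_m(\boldsymbol X,\kappa)-\sum_i r_i$.*

The full program, (RSDE), minimizes $\kappa$ over $\boldsymbol X\in\mathcal X$, $\kappa\ge0$ and real $\boldsymbol\theta,\boldsymbol\lambda,\boldsymbol v,\boldsymbol y$, subject to (6)–(8) for all $m\in\mathcal M$ and

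$$
\frac1M\sum_{m=1}^M\theta_m\le\tau-\sum_{i=1}^n r_i,\qquad\theta_m\ge\sum_{i=1}^n\lambda_i^m,\quad\forall m\in\mathcal M, \tag{9}
$$

$$
0\le y_{iq}\le Bx_{iq},\qquad\kappa-B(1-x_{iq})\le y_{iq}\le\kappa,\quad\forall i,q\in\mathcal N. \tag{10}
$$

This is the MILP in Theorem 1 of Zhang and Chen (2024), with their four families of bounds on $\boldsymbol v$ written as two. Two misprinted indices are read as in their Proposition 1: the sum of the $\theta_m$ runs over $m$, and $i=1$ in the bounds on $v_{1j}^m$. The requirement $\boldsymbol X\in\mathcal X$ is implicit in their statement.

**Theorem 1** (Zhang and Chen, 2024, with an explicit constant). *In the setting of Section 3.1, a pair $(\boldsymbol X,\kappa)$ extends to a feasible solution of* (RSDE) *if and only if it is feasible for* (RSD) *and $\kappa\le B$. If $B\ge n$, then either both problems are infeasible, or they have the same optimal value and the same optimal pairs $(\boldsymbol X,\kappa)$.*

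## 4. Scheduling with random release time

This section applies the same argument to the second model of Zhang and Chen. It is not needed for Theorem 1.

### 4.1. Model formulation

The release times now range over $\mathcal D^r=\prod_q[\underline r_q,\bar r_q]\subset[0,\infty)^n$, and the samples are $(\hat{\boldsymbol p}_m,\hat{\boldsymbol r}_m)\in\mathcal D^p\times\mathcal D^r$. Let $\mathcal F_r$ be the set of distributions of $(\tilde{\boldsymbol p},\tilde{\boldsymbol r},\hat{\boldsymbol p},\hat{\boldsymbol r})$ on $(\mathcal D^p\times\mathcal D^r)^2$ under which $(\hat{\boldsymbol p},\hat{\boldsymbol r})$ has the empirical distribution. Model (RSR) minimizes $\kappa$ over $\boldsymbol X\in\mathcal X$ and $\kappa\ge0$ subject to

$$
\mathbb E_{\mathbb Q}[Q(\boldsymbol X,\tilde{\boldsymbol p},\tilde{\boldsymbol r})]-\tau\le\kappa\,\mathbb E_{\mathbb Q}\big[\|\tilde{\boldsymbol p}-\hat{\boldsymbol p}\|_1+\|\tilde{\boldsymbol r}-\hat{\boldsymbol r}\|_1\big],\quad\forall\mathbb Q\in\mathcal F_r. \tag{11}
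$$

### 4.2. Exact reformulation of model (RSR)

When a block of jobs runs back to back from the release of its first job, the completion times involve only that one release time. The coupling between inter-release times therefore never arises.

Let (RSRE) minimize $\kappa$ over $\boldsymbol X\in\mathcal X$, $\kappa\ge0$ and real $\boldsymbol\Lambda,\boldsymbol u,\boldsymbol v,\boldsymbol y$, subject to (10), to $\frac1M\sum_m\Lambda_1^m\le\tau$, and to the following constraints for all $m\in\mathcal M$ and $1\le k\le j\le n$:

$$
\Lambda_k^m\ge u_{kj}^m+\sum_{i=k}^j v_{ij}^m+\Lambda_{j+1}^m,\qquad\Lambda_{n+1}^m=0, \tag{12}
$$

$$
u_{kj}^m\ge(j-k+1)\hat r_{m,[k]},\qquad u_{kj}^m\ge(j-k+1)\bar r_{[k]}-\sum_{q=1}^n y_{kq}(\bar r_q-\hat r_{mq}), \tag{13}
$$

$$
v_{kj}^m\ge(j-k+1)\hat p_{m,[k]},\qquad v_{kj}^m\ge(j-k+1)\bar p_{[k]}-\sum_{q=1}^n y_{kq}(\bar p_q-\hat p_{mq}). \tag{14}
$$

This MILP has $n^2$ binary variables and $O(Mn^2)$ continuous variables and constraints.

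**Theorem 2.** *In the setting of Section 4.1, both statements of Theorem 1 hold with* (RSR) *and* (RSRE) *in place of* (RSD) *and* (RSDE).

## 5. Theoretical implications

The simplest earlier route to constraints of the form (6) that I know is that of Mak et al. (2015) and Jiang et al. (2019). The table shows what replaces each of its steps. The detailed proofs of Zhang and Chen are in an online supplement that I have not seen, so the table refers to those two papers.

| Earlier route | Present proof |
|---|---|
| Dualize the second-stage linear program | Use the earliest schedule (3) |
| Match dual extreme points with partitions into intervals | Make one cut (Lemma 1) |
| Form an integer program over partitions and show that its relaxation is exact | Not needed |
| Dualize the relaxation | Take differences of worst-case values, and use one induction |

The proof also gives the variables a meaning. In the solution constructed in Appendix A.2, $\sum_{i\ge k}\lambda_i^m$ is the worst-case penalized cost carried by indices $k,\dots,n$. Constraint (6) compares this cost with that of cutting at job $j$.

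## 6. Conclusion

The exact reformulation of Zhang and Chen (2024) follows from one cut of the earliest schedule. Under the same box support and 1-norm distance, the cut also gives an exact reformulation for random release times. No computations are reported here, and a numerical comparison of (RSRE) with the linear decision rule approximation is left for future work.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Fix $j$ with $k\le j\le n+1$. In the maximum in (3), keep only the second argument for $k\le i<j$, and only the first argument for $i=j$ (if $j\le n$). Since the recursion is monotone, no start time increases. No start time changes if $j$ is the first index $j\ge k$ with $t_j=r_j$, or if there is no such index and $j=n+1$. Thus $W_k$ is the maximum over $j$ of the modified value of $\sum_{l=k}^n(t_l-r_l)$.

After the modification, $t_l-r_l=\sum_{i=k}^l(p_{i-1}-s_i)$ for $k\le l<j$. Summing over these $l$ counts the $i$th term $j-i=\pi_{ij}$ times. Jobs $j,\dots,n$ follow their own earliest schedule and contribute $W_{j+1}$. This gives (5). ∎

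### A.2. Proof of Proposition 1

Drop the index $m$. For $1\le k\le n+2$, define

$$
H_k(\boldsymbol p)=W_k(\boldsymbol p)+\sum_{i=k}^n\big(p_{\sigma(i)}-\kappa|p_{\sigma(i)}-\hat p_{\sigma(i)}|\big),\qquad F_k=\max_{\boldsymbol p\in\mathcal D^p}H_k(\boldsymbol p).
$$

Then $F_{n+1}=F_{n+2}=0$. Since $\sigma$ is a permutation, (4) gives $F_1=\Phi(\boldsymbol X,\kappa)-\sum_i r_i$. By Lemma 1 and $p_0=0$, for $k\in\mathcal N$,

$$
H_k(\boldsymbol p)=\max_{k\le j\le n+1}\Big\{\sum_{i=k}^{j\wedge n}\big[c_{ij}p_{\sigma(i)}-\kappa|p_{\sigma(i)}-\hat p_{\sigma(i)}|-\pi_{ij}s_i\big]+H_{j+1}(\boldsymbol p)\Big\}.
$$

The $i$th bracket depends only on $p_{\sigma(i)}$, and $H_{j+1}$ depends only on the $p_{\sigma(i)}$ with $i>j$. For each $j$, the terms can therefore be maximized separately over the box. Writing $g_{ij}$ for the maximum of the $i$th bracket gives

$$
F_k=\max_{k\le j\le n+1}\Big\{\sum_{i=k}^{j\wedge n}g_{ij}+F_{j+1}\Big\},\qquad k\in\mathcal N. \tag{15}
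$$

For $c\ge0$ and $\hat z\in[\underline z,\bar z]$, the function $cz-\kappa|z-\hat z|$ is nondecreasing to the left of $\hat z$ and affine to the right. Hence

$$
\max_{\underline z\le z\le\bar z}\{cz-\kappa|z-\hat z|\}=\max\{c\hat z,\ c\bar z-\kappa(\bar z-\hat z)\}. \tag{16}
$$

So (7) and (8) say exactly that $v_{ij}\ge g_{ij}$. In terms of the tail sums $\Lambda_k=\sum_{i=k}^n\lambda_i$, with $\Lambda_{n+1}=\Lambda_{n+2}=0$, constraint (6) says

$$
\Lambda_k\ge\max_{k\le j\le n+1}\Big\{\sum_{i=k}^{j\wedge n}v_{ij}+\Lambda_{j+1}\Big\},\qquad k\in\mathcal N. \tag{17}
$$

Compare (17) with (15). By downward induction on $k$, every feasible solution has $\Lambda_k\ge F_k$. The choice $v_{ij}=g_{ij}$ and $\lambda_k=F_k-F_{k+1}$ gives $\Lambda_k=F_k$ and is feasible. The minimum of $\Lambda_1$ is therefore $F_1$. ∎

### A.3. Proof of Theorem 1

Fix $\boldsymbol X\in\mathcal X$ and $\kappa\ge0$. On the event $\hat{\boldsymbol p}=\hat{\boldsymbol p}_m$, the quantity $Q(\boldsymbol X,\tilde{\boldsymbol p},\boldsymbol r)-\kappa\|\tilde{\boldsymbol p}-\hat{\boldsymbol p}\|_1$ is at most $\Phi_m$. Its expectation under any $\mathbb Q\in\mathcal F_p$ is thus at most $\frac1M\sum_m\Phi_m$. Equality holds when $\mathbb Q$ puts mass $1/M$ on each pair $(\boldsymbol p_m^*,\hat{\boldsymbol p}_m)$, where $\boldsymbol p_m^*$ attains $\Phi_m$. So the constraint in (2) is equivalent to

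$$
\frac1M\sum_{m=1}^M\Phi_m(\boldsymbol X,\kappa)\le\tau. \tag{18}
$$

Checking the cases $x_{iq}=0$ and $x_{iq}=1$ shows that (10) holds exactly when $\kappa\le B$ and $y_{iq}=\kappa x_{iq}$ for all $i,q$. For this $\boldsymbol y$, Proposition 1 shows that (6)–(9) can be satisfied exactly when (18) holds. This proves the first statement.

Every $c_{ij}$ is at most $n$. For $\kappa\ge n\ge c$, the maximum in (16) is $c\hat z$. Hence the $g_{ij}$, and by (15) the $\Phi_m$, are constant in $\kappa$ on $[n,\infty)$. If $(\boldsymbol X,\kappa)$ is feasible for (RSD) with $\kappa>n$, then $(\boldsymbol X,n)$ is therefore feasible and strictly better. For $B\ge n$, the restriction $\kappa\le B$ thus preserves feasibility, the optimal value and the optimal pairs. ∎

### A.4. Proof of Theorem 2

Fix $\boldsymbol X$, $\kappa\ge0$ and a sample, drop the index $m$, and let $y_{iq}=\kappa x_{iq}$. Let $T_k(\boldsymbol p,\boldsymbol r)$ be the total completion time in the earliest schedule of jobs $k,\dots,n$ alone, with $T_{n+1}=0$. Since $r_1\ge0$, we have $Q=T_1$.

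As in A.1, run jobs $k,\dots,j$ back to back from time $r_k$, and give jobs $j+1,\dots,n$ their own earliest schedule. No completion time increases. None changes if $j+1$ is the first job after $k$ that does not wait, or if there is no such job and $j=n$. Hence

$$
T_k=\max_{k\le j\le n}\Big\{(j-k+1)r_k+\sum_{i=k}^j(j-i+1)p_i+T_{j+1}\Big\}.
$$

Let $G_k$ be the maximum of $T_k-\kappa\sum_{i=k}^n(|p_i-\hat p_i|+|r_i-\hat r_i|)$ over $\mathcal D^p\times\mathcal D^r$, so that $G_{n+1}=0$. For each $j$ the maximization separates, because $T_{j+1}$ involves only jobs after $j$. The variables $r_{k+1},\dots,r_j$ occur only in the penalty, so they take their sample values and contribute zero. By (16),

$$
G_k=\max_{k\le j\le n}\Big\{u^*_{kj}+\sum_{i=k}^j v^*_{ij}+G_{j+1}\Big\},
$$

where $u^*_{kj}$ and $v^*_{ij}$ are the least values allowed by (13) and (14). By downward induction, (12)–(14) imply $\Lambda_k\ge G_k$, and $(\boldsymbol\Lambda,\boldsymbol u,\boldsymbol v)=(\boldsymbol G,\boldsymbol u^*,\boldsymbol v^*)$ is feasible. The least feasible $\Lambda_1$ is therefore $G_1$, the penalized worst case for this sample.

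The first paragraph of A.3, applied to $(\boldsymbol p,\boldsymbol r)$, shows that (11) is equivalent to $\frac1M\sum_mG_1^m\le\tau$. Since (10) again means $\kappa\le B$ and $y_{iq}=\kappa x_{iq}$, the first statement follows. All coefficients $j-i+1$ are at most $n$, so $G_1^m$ is constant for $\kappa\ge n$. The second statement follows as in A.3. ∎
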